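# When Is Completeness Necessary? Lower Bounds for the Best Approximation in Non-Parametric IV Regression

Claude

*Autonomous unpublished manuscript*

When completeness fails, regularized IV estimators target the best approximation of the structural function. We establish two limits on what can be learned about this target. First, no estimator is consistent for it at every distribution with a continuous density. This holds even if the structural function is known and source conditions of all orders are satisfied. Under completeness, a Sobolev bound on the structural function suffices for consistency. Second, we find the minimax rate for linear functionals of the best approximation with a non-constant weight, for instruments that take at least three values and are discrete or smoothed with a fixed bandwidth. The class has source exponents $\beta,\gamma>0$, an $s$-Hölder conditional density of the $p$ regressors, and a sufficiently large radius. The root-$n$ rate is attainable exactly when $\beta\wedge\gamma\ge1$ and $s\ge p/4$. A split-sample Tikhonov estimator attains the lower bound for all $\beta,\gamma,s$.

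## 1 Introduction

The non-parametric IV model leads to a linear equation

$$K\varphi=r,$$

in which both $K$ and $r$ must be learned from data. Completeness is the requirement that $K$ be injective. Without it, the data determine only the projection $\varphi_1$ of $\varphi$ on the orthogonal complement of the null space $\mathcal N(K)$.

Babii and Florens (2017) call $\varphi_1$ the best approximation. They show that regularized estimators converge to it, study its linear functionals $\theta=\langle\varphi_1,\mu\rangle$, and conclude that identification is not crucial. Convergence to a minimum-norm solution is also studied in Florens, Johannes, and Van Bellegem (2011), Chen and Pouzo (2012), Bennett et al. (2023), and Meunier et al. (2024). The bounds of Babii and Florens involve the rate at which $K$ is estimated, and hence the smoothness of the density of the regressor and the instrument. We ask whether a better estimator could remove this dependence.

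Our first result shows that it cannot, even for consistency. Any estimator of $\theta$ that is consistent in analytic complete models fails at some fixed incomplete distribution with a continuous density. The impossibility results of Canay, Santos, and Shaikh (2013) and Graham and Rotnitzky (2026) concern uniform validity, so that the unfavorable distribution may change with the sample size. Ours does not change.

Our second result measures the dependence on smoothness. Let $\beta$ and $\gamma$ be the source exponents of the projections of $\varphi$ and $\mu$. For discrete instruments and for instruments smoothed with a fixed bandwidth, under the conditions of Section 3, the minimax rate for $\theta$ is

$$\rho_n=\max\left\{n^{-1/2},\quad n^{-\frac{\beta+\gamma}{2+2(\beta\vee\gamma)}},\quad n^{-\frac{4s}{4s+p}\cdot\frac{\beta+\gamma}{(\beta\vee1)+(\gamma\vee1)}}\right\}.\tag{1}$$

A fixed instrument bandwidth is also what Babii and Florens use for inference in this model.

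Most work on linear functionals assumes that $\mu$ is orthogonal to $\mathcal N(K)$; see Santos (2011), Severini and Tripathi (2012), Breunig and Johannes (2016), and Bennett et al. (2022). Shen et al. (2026) drop this assumption. They give sufficient conditions for debiased inference under the analogue of $\beta\wedge\gamma\ge1$ and rate conditions on nuisance estimators. Formula (1) shows that in our setting $\beta\wedge\gamma\ge1$ is necessary but not sufficient for the root-$n$ rate, and it gives the optimal rate in all other cases.

## 2 Consistency

We observe $n$ i.i.d. copies of $(Y,Z,W)$ with

$$Y=\varphi(Z)+U,\qquad \mathbb E[U|W]=0.$$

The regressor $Z\in[0,1]^p$ has a bounded density, and $\varphi\in L_2:=L_2([0,1]^p,\mathrm dz)$. There are two convenient ways to write the model as $K\varphi=r$.

**Example 1.** *Density operator.* If $(Z,W)$ has a density $f_{ZW}$, put $(Kh)(w)=\int h(z)f_{ZW}(z,w)\,\mathrm dz$.

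**Example 2.** *Discrete instrument or fixed bandwidth.* Let $\kappa$ be a known map into the unit ball of a separable Hilbert space $\mathcal F$, and put

$$Kh=\mathbb E[h(Z)\kappa(W)],\qquad r=\mathbb E[Y\kappa(W)].$$

For a finite or countable instrument, take $\kappa(w)$ to be the $w$-th unit vector of $\ell_2$. This is Example 1 with counting measure. For a continuous instrument, take $\kappa(w)$ to be a normalized kernel centered at $w$, with a fixed bandwidth.

In Example 1 and in the discrete case, $\mathcal N(K)=\{h:\mathbb E[h(Z)|W]=0\}$. The same is true for an integrable kernel whose Fourier transform is non-zero almost everywhere, such as the Gaussian kernel. These choices therefore define the same best approximation.

Fix a known $\mu\in L_2$, and let $\varphi_1,\mu_1$ be the projections of $\varphi,\mu$ on $\mathcal N(K)^\perp$. The parameter of interest is

$$\theta=\langle\varphi_1,\mu\rangle=\langle\varphi_1,\mu_1\rangle .$$

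### 2.1 Complete models

The following benchmark uses standard arguments; see Newey and Powell (2003) and Santos (2011). It needs no smoothness of the distribution of $(Z,W)$.

**Proposition 1.** *In Example 2, suppose that $\mathbb EY^2\le M$ and that $\varphi$ belongs to a known ball of the Sobolev space $H^t$, $t>p/2$. There is an estimator $\hat\varphi$ such that:*

*(i) if $K$ is injective, then $\|\hat\varphi-\varphi\|_\infty\to0$ in probability;*

*(ii) if $\mu=K^*g$, then $\mathbb E|\langle\hat\varphi,\mu\rangle-\theta|^2\le C\|g\|^2/n$, where $C$ depends only on $M$ and the ball.*

### 2.2 Incomplete models

Let $Z,W\in[0,1]$, let $K$ be as in Example 1, and take

$$\varphi(z)=\mu(z)=\sqrt2\cos(\pi z).$$

Let $U\sim N(0,1)$ be independent of $(Z,W)$. Only $f_{ZW}$ is unknown, and $\theta=\|\varphi_1\|^2\in[0,1]$.

**Theorem 1.** *In this model there are two families of distributions, $\mathcal C$ and $\mathcal I$, with the following properties.*

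*(i) In both families, $f_{ZW}$ is continuous, has uniform marginals, and takes values in $[1/2,3/2]$. Moreover, $\varphi_1\in\mathcal R[(K^*K)^{\beta/2}]$ for every $\beta>0$.*

*(ii) In $\mathcal C$, the density is real analytic, $K$ is injective, and $\theta=1$.*

*(iii) In $\mathcal I$, we have $\theta<1/20$.*

*(iv) If events $A_n$ satisfy $P^n(A_n)\to1$ for every $P\in\mathcal C$, then $\limsup_nP^n(A_n)=1$ for some $P\in\mathcal I$.*

*Consequently, no estimator of $\theta$, and no estimator of $\varphi_1$ in $L_2$, is consistent at every $P\in\mathcal C\cup\mathcal I$.*

Part (iv) also applies to inference. Suppose that a confidence interval shrinks to $\theta$ at each distribution in $\mathcal C$. Then at some fixed distribution in $\mathcal I$ its coverage tends to zero along a subsequence.

The theorem is compatible with the consistency result of Babii and Florens, where the regularization parameter is tuned to the rate of estimation of $K$. It shows that no data-driven rule can replace knowledge of that rate. Any known modulus of continuity of the conditional densities restores consistency; see Remark 2.

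The construction alternates two perturbations. A weak instrument identifies a direction, and a small rapid oscillation in $z$ then removes this identification. At a given sample size, a sufficiently rapid oscillation hardly changes the probability of a given event. Topological arguments against consistent testing appear in Dembo and Peres (1994).

## 3 Rates of convergence for linear functionals

In this section $K$ is as in Example 2. Fix $\beta,\gamma,s,M>0$.

**Assumption 1.** *$\mathbb EY^2\le M$, and $Z$ has a conditional density with Hölder norm $\|f(\cdot|w)\|_{C^s}\le M$ for all $w$.*

**Assumption 2.** *$\varphi_1=(K^*K)^{\beta/2}\psi$ and $\mu_1=(K^*K)^{\gamma/2}\psi'$, with $\|\psi\|,\|\psi'\|\le M$.*

Assumption 2 is the uniform version of Assumptions 1 and 6 in Babii and Florens (2017); our $\gamma$ is twice theirs. Let $\mathcal P$ be the class of distributions satisfying the model and both assumptions.

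### 3.1 Lower bound

**Theorem 2.** *Fix any $\varphi\in L_2$ such that $1,\varphi,\mu$ are linearly independent. Fix any distribution of $W$ under which $\kappa(W)$ is not concentrated on a subspace of dimension at most two. Let $\mathcal P_0$ consist of the members of $\mathcal P$ with this $\varphi$, this distribution of $W$, and $U\sim N(0,1)$ independent of $(Z,W)$. If $M$ is large enough, there is $c_0>0$ such that, for all large $n$,*

$$\inf_{\hat\theta}\sup_{P\in\mathcal P_0}P^n\left(|\hat\theta-\theta|\ge c_0\rho_n\right)\ge\frac14 .$$

The last term in (1) has a simple origin. With $m=K\mu$, we have formally $\theta=\langle(KK^*)^{-1}r,m\rangle$, and $KK^*$ is a quadratic functional of the density. Such functionals have the rate $n^{-4s/(4s+p)}$ at low smoothness; see Bickel and Ritov (1988) and Birgé and Massart (1995). We use their device of random bumps, arranged so as to couple two singular directions of $K$ while preserving both source conditions.

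**Remark 1.** The lower bound also holds for the operator of Example 1, with $W$ uniform on $[0,1]^q$ and $f_{ZW}$ in an $s$-Hölder ball. We do not claim a matching upper bound for that operator.

### 3.2 An estimator attaining the bound

Partition $[0,1]^p$ into $J$ congruent cubes. Let $\Pi$ be the orthogonal projection on functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube. Split the sample into two halves, discarding one observation if $n$ is odd, and denote the two sample means by $\mathbb E_1,\mathbb E_2$. Put

$$\hat K_jh=\mathbb E_j[(\Pi h)(Z)\kappa(W)],\qquad \hat r=\mathbb E_1[Y\kappa(W)],\qquad \hat m=\mathbb E_2[\mu(Z)\kappa(W)],$$

and

$$\hat\theta_\alpha=\left\langle(\alpha I+\hat K_1\hat K_2^*)^{-1}\hat r,\hat m\right\rangle,$$

with $\hat\theta_\alpha=0$ if the inverse does not exist. This is a Tikhonov version of the split-sample IV estimator of Angrist and Krueger (1995). To avoid saturation we extrapolate in $\alpha$, as in Groetsch and King (1979):

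$$\hat\theta=\sum_{k=1}^L(-1)^{k-1}\binom Lk\hat\theta_{k\alpha},\qquad L=\left\lceil\frac{\beta+\gamma}2\right\rceil .$$

**Theorem 3.** *For every $\eta\in(0,1)$ there are constants $\Lambda$ and $C$ such that, with $J=\lceil n^{2/(4s+p)}\rceil^p$ and $\alpha=\Lambda\rho_n^{2/(\beta+\gamma)}$, for all large $n$,*

$$\sup_{P\in\mathcal P}P^n\left(|\hat\theta-\theta|>C\rho_n\right)\le\eta .$$

Under the conditions of Theorem 2, $\rho_n$ is therefore the minimax rate. We note three consequences.

1. The root-$n$ rate is attainable if and only if $\beta\wedge\gamma\ge1$ and $s\ge p/4$. Knowing $\varphi$ does not improve the rate.

2. The last term in (1) strictly dominates exactly when $s<p/(4\min\{1,\beta\vee\gamma\})$. With small source exponents, even a very smooth density can limit the accuracy.

3. Suppose that $\gamma\ge1$ and that $\varphi$ lies in a known ball of $H^t$, $t>p/2$. Under completeness, Proposition 1(ii) gives the rate $n^{-1/2}$ for every $s$. Without completeness, the rate is at best $n^{-4s/(4s+p)}$, however large $\beta$ and $\gamma$ are.

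## 4 Conclusion

Giving up completeness makes smoothness of the first stage indispensable, even when the structural function is smooth or known. With mere continuity, the best approximation has no consistent estimator. With Hölder smoothness and a discrete instrument or fixed bandwidth, its linear functionals have the minimax rate (1) under the conditions of Section 3. We leave open the sharp rate for the unsmoothed operator with a continuous instrument, and adaptation to $(\beta,\gamma,s)$.

## Appendix A: Split-sample Tikhonov regularization

We write $(u\otimes v)h=\langle v,h\rangle u$ and denote the Hilbert–Schmidt norm by $\|\cdot\|_2$. Constants in $\lesssim$ do not depend on $n$, $J$, $\alpha$, or the distribution.

**Theorem 4.** *In Example 2, suppose that $f(z|w)\le M$, $\mathbb EY^2\le M$, $\|\varphi_1\|\le M$, and $J\le n^2$. Put*

$$\zeta=\frac{\sqrt J}n+\|K(I-\Pi)\|^2,\qquad a=(\alpha I+KK^*)^{-1}r,\qquad b=(\alpha I+KK^*)^{-1}m,$$

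*and $\theta_\alpha=\langle a,m\rangle$. For every $\eta\in(0,1)$ there is $\Lambda_0\ge1$ such that, for each $\alpha\ge\Lambda_0\zeta$, with probability at least $1-\eta$,*

$$|\hat\theta_\alpha-\theta_\alpha|\lesssim\frac{\|a\|+\|b\|}{\sqrt n}+\zeta\|a\|\|b\|+\frac1{n\alpha}.$$

Here $\alpha$ may be much smaller than $n^{-1/2}$, and so smaller than the error of $\hat K_1\hat K_2^*$. The proof uses an exact factorization, which is available because this product is not symmetrized. A related benefit of asymmetry in eigenvalue estimation is found in Chen, Cheng, and Fan (2021).

Let $x=x(Z)\in L_2$ be defined by $\langle x,h\rangle=(\Pi h)(Z)$. Write $\kappa=\kappa(W)$ and $K_J=K\Pi=\mathbb E[\kappa\otimes x]$. Scaling of the polynomial basis, the bound on $f$, and the identity $K=\mathbb E[\kappa\otimes f(\cdot|W)]$ give, respectively,

$$\|x\|^2\lesssim J,\qquad \mathbb E[\langle x,h\rangle^2|W]\le M\|h\|^2,\qquad \|K\|_2\le M.\tag{2}$$

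Put $\Delta_j=\hat K_j-K_J$.

**Lemma 1.** *Let $B:\mathcal F\to L_2$ be a non-random bounded operator. Let $t$ be a square-integrable function of $(Y,Z,W)$ with values in a separable Hilbert space, and put $T=(\mathbb E_j-\mathbb E)[\kappa\otimes t]$. Then*

$$\mathbb E\|T\|_2^2\lesssim\frac{\mathbb E\|t\|^2}n,\qquad \mathbb E\|\Delta_jBT\|_2^2\lesssim\|B\|^2\left(\frac1n+\frac J{n^2}\right)\frac{\mathbb E\|t\|^2}n .$$

*Proof.* The first bound is the variance of a sample mean. Let $N=\lfloor n/2\rfloor$, and let $D_i,T_i$ be the centered versions of $\kappa_i\otimes x_i$ and $\kappa_i\otimes t_i$. Then

$$\Delta_jBT=\frac1{N^2}\sum_{i\ne k}D_iBT_k+\frac1{N^2}\sum_iD_iBT_i\equiv I_n+II_n .$$

Put $V=\|B\|^2\mathbb E\|t\|^2$. By (2), $\mathbb E\|D_1X\|_2^2\le M\|X\|_2^2$ for every non-random Hilbert–Schmidt operator $X$. Hence $\mathbb E\|D_1BT_2\|_2^2\le MV$. Summands of $I_n$ with different unordered pairs of indices are uncorrelated, so $\mathbb E\|I_n\|_2^2\lesssim V/n^2$.

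For the diagonal,

$$\mathbb E[D_1BT_1]=\mathbb E[\langle x,B\kappa\rangle\,\kappa\otimes t]-K_JB\,\mathbb E[\kappa\otimes t].$$

Conditioning on $W$ gives $\mathbb E\langle x,B\kappa\rangle^2\le M\|B\|^2$. By the Cauchy–Schwarz inequality, $\|\mathbb E[D_1BT_1]\|_2^2\lesssim V$. Since $\|D_1\|^2\lesssim J$, we also have $\mathbb E\|D_1BT_1\|_2^2\lesssim JV$. Therefore $\mathbb E\|II_n\|_2^2\lesssim V/n^2+JV/n^3$. □

*Proof of Theorem 4.* Define

$$B=K_J^*(\alpha I+K_JK_J^*)^{-1},\qquad Q=I-BK_J,\qquad A_j=\Delta_jB.$$

Then $\|B\|^2\le1/(4\alpha)$ and $0\le Q\le I$. Expanding both sides verifies that

$$\alpha I+\hat K_1\hat K_2^*=(I+A_1)(\alpha I+K_JK_J^*)(I+A_2^*)+\Delta_1Q\Delta_2^*.\tag{3}$$

Since $1/n+J/n^2\le2\zeta\le2\alpha$, Lemma 1 gives

$$\mathbb E\|(I-A_j)T\|_2^2\lesssim\mathbb E\|t\|^2/n\qquad\text{for }T=(\mathbb E_j-\mathbb E)[\kappa\otimes t].\tag{4}$$

The constants in (4) and in the moment bounds below do not depend on $\Lambda_0\ge1$.

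*Step 1: the outer factors are invertible.* Take $t=B^*x$, so that $T=A_j$. By (2), we have both $\mathbb E\|t\|^2\lesssim J/\alpha$ and $\mathbb E\|t\|^2\le M\|B\|_2^2\lesssim\alpha^{-2}$. Use the first bound for the term $1/n$ in Lemma 1 and the second for the term $J/n^2$. Since $n\alpha\ge1$,

$$\mathbb E\|A_j^2\|_2^2\lesssim\frac J{n^2\alpha^2}+\frac J{n^3\alpha^3}\lesssim\frac{\zeta^2}{\alpha^2}.$$

For large $\Lambda_0$, the event $\{\|A_1^2\|\vee\|A_2^2\|\le1/2\}$ has probability at least $1-\eta/2$. On this event,

$$(I+A_j)^{-1}=(I-A_j^2)^{-1}(I-A_j),\qquad\|(I-A_j^2)^{-1}\|\le2.\tag{5}$$

Put $\tilde r=(I+A_1)^{-1}\hat r$, $\tilde m=(I+A_2)^{-1}\hat m$, and $S=\alpha I+KK^*+R$, where

$$R=(I+A_1)^{-1}\Delta_1Q\Delta_2^*(I+A_2^*)^{-1}-K(I-\Pi)K^* .$$

By (3), $\hat\theta_\alpha=\langle S^{-1}\tilde r,\tilde m\rangle$ whenever $S$ is invertible.

*Step 2: the transformed errors are small.* Let $F=Q\Delta_2^*(I-A_2^*)$. By (4) with $t=x$, we have $\mathbb E\|F\|_2^2\lesssim J/n$. Now condition on the second half of the sample and apply (4) to the first half with $t=F^*x$. The conditional second moment of $t$ is at most $M\|F\|_2^2$, so

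$$\mathbb E\|(I-A_1)\Delta_1F\|_2^2\lesssim J/n^2\le\zeta^2.\tag{6}$$

Next,

$$\tilde r-r=(I+A_1)^{-1}(\mathbb E_1-\mathbb E)\big[\kappa\,(Y-\langle x,Br\rangle)\big].$$

We have $\|BK\|\le\|BK_J\|+\|B\|\|K(I-\Pi)\|\le2$. As $r=K\varphi_1$, the scalar $t=Y-\langle x,Br\rangle$ has a bounded second moment. The same argument applies to $\tilde m-m$, with $t=\mu(Z)-\langle x,Bm\rangle$.

By (4)–(6) and Markov's inequality, there is $C_\eta$ such that, with probability at least $1-\eta$, the event of Step 1 holds and

$$\|R\|\le C_\eta\zeta,\qquad\|\tilde r-r\|+\|\tilde m-m\|\le C_\eta n^{-1/2}.$$

Taking $\Lambda_0\ge2C_\eta$ ensures that $S$ is invertible, with $\|S^{-1}\|\le2/\alpha$.

*Step 3: expansion.* Substituting $\tilde r=Sa+(\tilde r-r-Ra)$ and $\tilde m=S^*b+(\tilde m-m-R^*b)$ gives

$$\begin{aligned}\hat\theta_\alpha-\theta_\alpha={}&\langle\tilde r-r,b\rangle+\langle a,\tilde m-m\rangle-\langle Ra,b\rangle\\&+\left\langle S^{-1}(\tilde r-r-Ra),\ \tilde m-m-R^*b\right\rangle .\end{aligned}$$

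The first line satisfies the claimed bound. The second is bounded by a constant times $\alpha^{-1}(n^{-1/2}+\zeta\|a\|)(n^{-1/2}+\zeta\|b\|)$, which satisfies it as well because $\zeta\le\alpha$. □

**Remark 2.** Suppose that the densities $f(\cdot|w)$ are uniformly bounded and have a known common modulus of continuity, and that $\mathbb EY^2<\infty$. With $J\asymp n$, we then have $\zeta=O(\bar\zeta_n)$ for a known sequence $\bar\zeta_n\to0$. Take $\alpha=\bar\zeta_n^{1/2}$. Since $\|a\|,\|b\|\lesssim\alpha^{-1/2}$ and $\theta_\alpha\to\theta$, Theorem 4 gives consistency without any source condition.

## Appendix B: Proofs

*Proof of Proposition 1.* Let $\mathcal B$ be the closed Sobolev ball. Let $\bar r$ and $\bar Kh$ be the full-sample means of $Y\kappa(W)$ and $h(Z)\kappa(W)$. Define $\hat\varphi$ as the minimizer of $\|\bar r-\bar Kh\|$ over $\mathcal B$ with the smallest $H^t$ norm. Then

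$$\|K(\hat\varphi-\varphi)\|\le2\sup_{h\in\mathcal B}\|(\bar K-K)h-(\bar r-r)\| .$$

The space $H^t$ has a bounded reproducing kernel. Thus $\bar K$, viewed on $H^t$, is a mean of i.i.d. operators with bounded Hilbert–Schmidt norm. It follows that $\mathbb E\|K(\hat\varphi-\varphi)\|^2\le C/n$.

The ball $\mathcal B$ is compact in the uniform norm, so an injective $K$ has a continuous inverse on $K\mathcal B$. This proves (i). Under (ii), $\theta=\langle\varphi,\mu\rangle$ and $|\langle\hat\varphi-\varphi,\mu\rangle|\le\|g\|\|K(\hat\varphi-\varphi)\|$. □

*Proof of Theorem 1.* Put $e_j(z)=\sqrt2\cos(\pi jz)$ for $j\ge1$, and $e_\infty=0$. Let $\ell(1),\ell(2),\ldots$ be the sequence $1,1,2,1,2,3,\ldots$. It takes every positive integer value infinitely often, and $\ell(j)\le j$.

Choose disjoint infinite sets $I_j\subset\mathbf N$ with $\min I_j>j$. The product of their one-point compactifications,

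$$\Omega=\prod_{j\ge1}(I_j\cup\{\infty\}),$$

is compact and metrizable. For $\omega\in\Omega$, let $P_\omega$ be the distribution with density

$$f_\omega(z,w)=1+\sum_{j\ge1}2^{-j-3}e_j(w)k_j(z),\qquad k_j=\lambda_je_{\ell(j)}+e_{\omega_j},\qquad\lambda_j=8^{-j^2}.$$

Since $|e_j(w)k_j(z)|\le4$, the series converges uniformly and $|f_\omega-1|\le1/2$. The marginals are uniform. Moreover,

$$K^*K=1\otimes1+\sum_{j\ge1}4^{-j-3}k_j\otimes k_j,$$

so $\mathcal N(K)^\perp$ is the closed span of $1,k_1,k_2,\ldots$. Let $\mathcal C$ correspond to sequences with only finitely many finite coordinates. Let $\mathcal I$ correspond to sequences with all coordinates finite.

*The family $\mathcal C$.* Every $e_i$ is proportional to some $k_j$. Hence $K$ is injective and $\theta=1$. The density is analytic because $\ell(j)\le j$ and $\lambda_j$ decays faster than any exponential.

Let $N\ge1$ bound the finite coordinates of $\omega$. Each $k_j$ either belongs to $\operatorname{span}(e_1,\ldots,e_N)$ or is orthogonal to it. Thus $K^*K$ maps this finite-dimensional space into itself, and does so bijectively. It follows that $\varphi_1=e_1$ is in the range of every power of $K^*K$.

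*The family $\mathcal I$.* The Gram matrix of $(k_j)$ is $I+H$, where

$$H_{ij}=\lambda_i\lambda_j\mathbb 1\{\ell(i)=\ell(j)\}+\lambda_i\mathbb 1\{\ell(i)=\omega_j\}+\lambda_j\mathbb 1\{\ell(j)=\omega_i\}.$$

The equality $\ell(i)=\omega_j$ forces $i>j$. Therefore

$$0\le H_{ij}\le2\lambda_{i\vee j}\le2\sqrt{\lambda_i\lambda_j},\qquad\|H\|\le2\sum_j\lambda_j\le2/7.$$

Hence $(k_j)$ is a Riesz sequence, and $\varphi_1=\sum_j\xi_jk_j$ with

$$\xi=(I+H)^{-1}y,\qquad y_j=\langle e_1,k_j\rangle=\lambda_j\mathbb 1\{\ell(j)=1\}.$$

This gives $\theta=\langle\xi,y\rangle\le2\|y\|^2\le2/63<1/20$.

Let $\mathcal S$ be the space of sequences that decay faster than every exponential. The bound on $H_{ij}$ shows that $H$ maps $\ell_2$ into $\mathcal S$. Since $(I+H)^{-1}=I-H(I+H)^{-1}$, the matrix $I+H$ is a bijection of $\mathcal S$, and $\xi\in\mathcal S$.

On coefficient sequences, $K^*K$ acts as $\operatorname{diag}(4^{-j-3})(I+H)$, which is also a bijection of $\mathcal S$. So $\varphi_1$ is in the range of every power of $K^*K$. This completes (i)–(iii).

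*Part (iv).* The map $\omega\mapsto f_\omega$ is weakly continuous in $L_2([0,1]^2)$, because $e_j\to0$ weakly and the series converges uniformly in $\omega$. The product $\prod_{i\le n}f_\omega(z_i,w_i)$ is then weakly continuous in $L_2([0,1]^{2n})$. Indeed, it is bounded, and its integrals against product functions are continuous.

The conditional distribution of $Y$ given $(Z,W)$ does not depend on $\omega$. Hence $\omega\mapsto P_\omega^n(A_n)$ is continuous for each $n$, and the sets

$$O_N=\bigcup_{n\ge N}\{\omega:P^n_\omega(A_n)>1-1/N\}$$

are open. They are dense because they contain the indices of $\mathcal C$. The sets $\{\omega:\omega_j<\infty\}$ are also open and dense. By Baire's theorem, all these sets have a common point, which proves (iv).

For the last statement, take $A_n=\{|\hat\theta-1|<1/2\}$. A consistent estimator $\hat\varphi$ of $\varphi_1$ would give the consistent estimator $\langle\hat\varphi,\mu\rangle$ of $\theta$. □

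*Proof of Theorem 2.* We construct a submodel and apply two testing arguments within it.

*Step 1: the submodel.* The inner products of a smooth function with finitely many linearly independent elements of $L_2$ can be prescribed arbitrarily, and the solutions form an infinite-dimensional affine space. We can therefore choose smooth functions successively as follows:

- $d_1\notin\operatorname{span}(1,\varphi,\mu)$, orthogonal to $1,\mu$, with $\langle d_1,\varphi\rangle=1$;
- $d_2$ orthogonal to $1,\varphi,d_1$, with $\langle d_2,\mu\rangle=1$;
- $g_1,g_2$ orthonormal, and orthogonal to $1,\varphi,\mu,d_1,d_2$.

By assumption, the linear space $\{\mathbb E[v(W)\kappa(W)]:v\text{ bounded}\}$ has dimension at least three. Choose bounded $v_1,v_2$ such that the vectors $w_j=\mathbb E[v_j(W)\kappa(W)]$ are orthonormal and orthogonal to $w_0=\mathbb E\kappa(W)$. Consider

$$f(z|w)=1+c\sum_jv_j(w)k_j(z),$$

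with one or two linearly independent functions $k_j$ that integrate to zero. Their $C^s$ norms will be bounded uniformly in $n$. For a small constant $c>0$, the function $f$ is then a conditional density with values in $[1/2,3/2]$, and Assumption 1 holds for large $M$. The operator is

$$K=w_0\otimes1+c\sum_jw_j\otimes k_j.\tag{7}$$

Let $G$ be the Gram matrix of the $k_j$, and put $y=(\langle k_j,\varphi\rangle)_j$ and $y'=(\langle k_j,\mu\rangle)_j$. Let $\psi,\psi'$ be the source elements of smallest norm. The singular value decomposition of (7) gives

$$\begin{gathered}\theta=\theta_0+y^\top G^{-1}y',\\ \|\psi\|^2=C_1+c^{-2\beta}y^\top G^{-1-\beta}y,\qquad\|\psi'\|^2=C_2+c^{-2\gamma}y'^\top G^{-1-\gamma}y'.\end{gathered}\tag{8}$$

The constants $\theta_0,C_1,C_2$ come from the term $w_0\otimes1$ and do not depend on the $k_j$. Assumption 2 holds for large $M$ whenever the two quadratic forms in (8) are bounded.

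These formulas are symmetric in $(\varphi,\beta)$ and $(\mu,\gamma)$, and likelihood ratios involve only $(Z,W)$. We may therefore assume that $\beta\ge\gamma$.

We use Le Cam's inequality in the following form. Suppose that two hypotheses, possibly mixtures, each have a constant value of $\theta$, and that their total variation distance is at most $1/2$. Then any estimator errs by at least half the difference in $\theta$, with probability at least $1/4$, at one of the constituent distributions.

*Step 2: the first two terms of (1).* Let $\delta=n^{-1/2}$ and $\tau\in\{1,\delta^{1/(1+\beta)}\}$. Use the single function

$$k_1=\tau g_1+t\delta d_1+\tau^{1+\gamma}d_2,\qquad t\in\{0,1\}.$$

Then $\tau^2\le G\lesssim\tau^2$, $y=t\delta\le\tau^{1+\beta}$, and $y'=\tau^{1+\gamma}$. Both quadratic forms in (8) are at most one.

The $\chi^2$ divergence for one observation is $O(c^2/n)$. For small $c$, the total variation distance for the sample is thus at most $1/2$. The two values of $\theta$ differ by

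$$\delta\tau^{1+\gamma}/G\gtrsim\delta\tau^{\gamma-1}.$$

The two choices of $\tau$ give the first two terms of (1).

*Step 3: the last term.* Put $\varepsilon=n^{-2s/(4s+p)}$, and partition $[0,1]^p$ into $J=\lceil n^{2/(4s+p)}\rceil^p$ congruent cubes. Fix an eight-dimensional space of smooth functions with compact support in $(0,1)^p$. In its rescaled copy on the $l$-th cube, choose $b_l$ of unit $L_2$ norm and orthogonal to the seven functions $1,\varphi,\mu,d_1,d_2,g_1,g_2$.

For $\sigma\in\{-1,1\}^J$, put

$$u_\sigma=J^{-1/2}\sum_{l=1}^J\sigma_lb_l .$$

Then $\|u_\sigma\|=1$. Equivalence of norms on the fixed finite-dimensional space gives $\|u_\sigma\|_{C^s}\lesssim J^{s/p}\lesssim1/\varepsilon$. For $t\in\{0,1\}$, take

$$k_1=\tau_1g_1+\tau_1^{1+\beta}d_1+t\varepsilon u_\sigma,\qquad k_2=\tau_2g_2+\tau_2^{1+\gamma}d_2+t\varepsilon u_\sigma,$$

where

$$(\tau_1,\tau_2)=\begin{cases}(1,1),&\gamma\ge1,\\(1,\varepsilon^{2/(1+\beta)}),&\gamma<1<\beta,\\(\varepsilon,\varepsilon),&\gamma<1,\ \beta\le1.\end{cases}$$

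In all cases $\varepsilon\le\tau_2\le\tau_1\le1$. For every $\sigma$,

$$G=\begin{pmatrix}D_1+t\varepsilon^2&t\varepsilon^2\\t\varepsilon^2&D_2+t\varepsilon^2\end{pmatrix},\qquad y=\begin{pmatrix}\tau_1^{1+\beta}\\0\end{pmatrix},\qquad y'=\begin{pmatrix}0\\\tau_2^{1+\gamma}\end{pmatrix},$$

with $\tau_j^2\le D_j\lesssim\tau_j^2$. Thus $\theta=\theta_0$ when $t=0$. When $t=1$, the value of $\theta$ does not depend on $\sigma$, and

$$|\theta-\theta_0|=\frac{\varepsilon^2\tau_1^{1+\beta}\tau_2^{1+\gamma}}{\det G}\gtrsim\varepsilon^2\tau_1^{\beta-1}\tau_2^{\gamma-1}=\varepsilon^{\frac{2(\beta+\gamma)}{(\beta\vee1)+(\gamma\vee1)}}.$$

This is the last term of (1).

We next check the source conditions. Since $G\ge\tau_2^2I$, we always have $y'^\top G^{-1-\gamma}y'\le1$. Likewise, $y^\top G^{-1-\beta}y\le1$ when $\tau_1=\tau_2$.

In the remaining case, the larger eigenvalue of $G$ is at least $G_{11}\ge1$. For large $n$, the smaller eigenvalue $\lambda$ satisfies $\tau_2^2\le\lambda\le G_{22}\le1/2$. Its unit eigenvector $\xi$ satisfies $(G_{11}-\lambda)\xi_1=-t\varepsilon^2\xi_2$, so $|\xi_1|\le2\varepsilon^2$. Hence

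$$y^\top G^{-1-\beta}y\le1+4\varepsilon^4\tau_2^{-2-2\beta}=5 .$$

Finally, let $f_0$ be the conditional density at $t=0$. Let $\mathcal L$ be the likelihood ratio of the sample for the uniform mixture over $\sigma$ at $t=1$ against $t=0$. Put

$$\nu_l=\mathbb E\int\frac{(v_1+v_2)^2(W)\,b_l^2(z)}{f_0(z|W)}\,\mathrm dz\le2\|v_1+v_2\|_\infty^2 .$$

The $b_l$ have disjoint supports and integrate to zero. For independent uniform $\sigma,\sigma'$, it follows that

$$\mathbb E_{t=0}\mathcal L^2=\mathbb E_{\sigma,\sigma'}\left(1+\frac{c^2\varepsilon^2}J\sum_l\sigma_l\sigma_l'\nu_l\right)^n\le\prod_l\cosh\left(\frac{nc^2\varepsilon^2\nu_l}J\right)\le\exp\left(\frac{Cc^4n^2\varepsilon^4}J\right).$$

Since $J\ge n^2\varepsilon^4$, the total variation distance is at most $1/2$ for small $c$. Le Cam's inequality completes the proof.

For Remark 1, take $v_j$ to be the cosine $e_j$ evaluated at the first coordinate of $w$. Then (7) holds for the operator of Example 1 with $w_0=1$ and $w_j=v_j$. The joint density has a bounded $C^s$ norm, and the rest of the argument is unchanged. □

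*Proof of Theorem 3.* Put $\delta=n^{-1/2}$, $\varepsilon=n^{-2s/(4s+p)}$, and $\tau=\rho_n^{1/(\beta+\gamma)}$, so that $\alpha=\Lambda\tau^2$. By (1),

$$\delta\le\tau^{\beta+\gamma},\qquad\delta\le\tau^{1+(\beta\vee\gamma)},\qquad\varepsilon^2\le\tau^{(\beta\vee1)+(\gamma\vee1)}\le\tau^2.\tag{9}$$

Taylor's formula on each cube gives

$$\|K(I-\Pi)\|\le\mathbb E\|(I-\Pi)f(\cdot|W)\|\lesssim J^{-s/p}\le\varepsilon .$$

Also $\sqrt J/n\lesssim\varepsilon^2$, so $\zeta\lesssim\varepsilon^2$. We have $J\le n^2$ for large $n$, and Assumption 2 bounds $\|\varphi_1\|$. For large $\Lambda$, Theorem 4 therefore applies at each of $\alpha,2\alpha,\ldots,L\alpha$, with $\eta/L$ in place of $\eta$.

At each of these values, Assumption 2 gives

$$\|a\|\le M\sup_{0\le\lambda\le M}\frac{\lambda^{1+\beta}}{\lambda^2+\tau^2}\lesssim\tau^{(\beta\wedge1)-1},\qquad\|b\|\lesssim\tau^{(\gamma\wedge1)-1}.$$

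Together with (9), this yields

$$\delta(\|a\|+\|b\|)\lesssim\tau^{\beta+\gamma},\qquad\zeta\|a\|\|b\|\lesssim\tau^{\beta+\gamma},\qquad\frac{\delta^2}{\tau^2}\le\tau^{2(\beta\vee\gamma)}\le\tau^{\beta+\gamma}.$$

Hence $\max_{k\le L}|\hat\theta_{k\alpha}-\theta_{k\alpha}|\lesssim\rho_n$ with probability at least $1-\eta$.

It remains to bound the bias. We have $\theta_\alpha=\langle K^*K(\alpha I+K^*K)^{-1}\varphi_1,\mu_1\rangle$. Put $c_k=(-1)^{k-1}\binom Lk$. Partial fractions give, for $\lambda>0$,

$$1-\sum_{k=1}^Lc_k\frac\lambda{\lambda+k\alpha}=\prod_{k=1}^L\frac{k\alpha}{\lambda+k\alpha}\le\min\{1,L!(\alpha/\lambda)^L\}.$$

Since $L\ge(\beta+\gamma)/2$, Assumption 2 and the spectral theorem imply that

$$\left|\sum_{k=1}^Lc_k\theta_{k\alpha}-\theta\right|\le M^2L!\,\alpha^{(\beta+\gamma)/2}\lesssim\rho_n.\qquad\square$$
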